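# Limits of Early Stopping for Classification with Multivariate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent labels and a loss that decreases in true positives, an optimal prediction selects the $k$ most probable items. Natarajan et al. (2016) observed that the search over $k$ can in practice end at the first local minimum of the expected loss, and asked whether this is always valid. We show that it is not. For the $F_\beta$, Jaccard and G-TP/PR losses, the expected losses of the $n$ nonempty top-$k$ predictions can occur in every order, ties included. Consequently, an exact algorithm with black-box access to the loss needs, in the worst case, every one of the roughly $n^3/6$ loss evaluations that their general algorithm makes.

We also determine the cost of stopping early. With at least $m$ expected positives, the worst-case regret is $1/(4m)+O(m^{-2})$ for $F_\beta$ with any fixed $\beta\ge 1/2$, and $(71-17\sqrt{17})/(8m)+O(m^{-2})$ for Jaccard. For G-TP/PR its supremum is $1/\sqrt2$, however large $m$ is. For the AM, G-Mean and H-Mean losses, early stopping is exact.

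## 1. Introduction

Losses such as the $F$-measure and the Jaccard loss score a set of predictions as a whole, so minimizing their expectation is a search over subsets. Natarajan, Koyejo, Ravikumar and Dhillon (2016) reduced this search to one dimension. If the labels are conditionally independent and the loss is *TP monotonic*, it is enough to sort the items by probability and choose a cut $k$. Their Algorithm 1 computes the expected losses $L_1,\dots,L_n$ of all cuts in time $O(n^3)$.

They also suggested a shortcut: return the first $k$ with $L_k\le L_{k+1}$. They found that this worked in practice, and it saves most of the computation when positives are rare. In their Section 4.1 they asked whether it is correct for all TP monotonic losses. If it were, the risk curve $k\mapsto L_k$ would have further structure that algorithms could exploit.

In this paper, we decide the question for each of the seven losses in their Table 1. All our results assume independent labels.

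- **The risk curve can have any shape.** For $F_\beta$, Jaccard and G-TP/PR (the geometric mean of precision and recall), every sufficiently small vector is a risk curve up to an additive constant. The proof shows that these losses never cut optimally between two equal probabilities, and then applies the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma.
- **The cubic algorithm is query optimal.** An exact black-box algorithm cannot save a single evaluation of the loss in the worst case. This holds even if the loss is promised to be arbitrarily close to $F_\beta$, and on an instance whose optimal cut is $k=1$.
- **The regret of early stopping has sharp constants.** We find the leading constant for $F_\beta$ with $\beta\ge1/2$ and for Jaccard, and the exact supremum for G-TP/PR.

**Related Work:** The top-$k$ characterization for the $F$-measure is due to Lewis (1995), and Ye et al. (2012) gave a quadratic algorithm for rational $\beta^2$. For general losses, the cubic procedure remains in use (Gigot-Léandri et al., 2026).

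The closest positive results concern multiclass prediction, where exactly one label is positive. There, early stopping is correct for $F_\beta$ (del Coz et al., 2009) and for a broad class of utilities (Mortier et al., 2021). Yan et al. (2018) use an analogous quasi-concavity property for losses of the population confusion matrix. For independent labels, Dai and Li (2023) give a safe but more conservative stopping rule for $F_1$. Wang and Dai (2025) approximate the expected $F_1$ score within $2/(M+k)$, where $M$ is the expected number of positives. Such estimates do not locate local minima, because successive values of the curve already differ by only $O(1/M)$.

Chai (2005) reported that the expected $F$-measure is non-convex. We have not been able to consult that note in full, and we claim no priority for the bare existence of a bad local minimum for $F_\beta$. Our contributions are the realization of all curve shapes, the query bound and the sharp regrets. Lipton et al. (2014) showed that the $F_1$-optimal rule for an uninformative classifier selects every item, which is a special case of our lemma on ties.

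## 2. Multivariate Loss Minimization

We condition on the instances throughout. The labels $Y_1,\dots,Y_n\in\{0,1\}$ are independent, with means $\eta_1\ge\dots\ge\eta_n$ and $\eta_1>0$. Write
$$S_{i:j}=\sum_{t=i}^jY_t,\qquad S=S_{1:n},\qquad M=\mathbf E S.$$
A prediction is a set $A\subseteq[n]$. As in Algorithm 1 of Natarajan et al., we optimize over nonempty predictions. This is no restriction when $\eta_1=1$ for the three losses in (1) below, since the empty set then scores zero.

### 2.1. TP monotonic losses

A loss is a nonnegative table $\Phi(u,k,s)$, indexed by the feasible numbers $u$ of true positives, $k$ of predicted positives and $s$ of actual positives. It is *TP monotonic* if it is strictly decreasing in $u$. Let $\bar L(A)$ be the expected loss of $A$, and put $L_k=\bar L([k])$. We use the following fact.

**Exchange inequality** (Natarajan et al., 2016, proof of Theorem 1). *Suppose $\Phi$ is nonincreasing in $u$. If $i,j\notin A$ and $\eta_i\ge\eta_j$, then $\bar L(A\cup\{i\})\le\bar L(A\cup\{j\})$. The inequality is strict if $\Phi$ is TP monotonic and $\eta_i>\eta_j$.*

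Indeed, the difference of the two sides is $\eta_i-\eta_j$ times an average of increments $\Phi(u+1,k,s)-\Phi(u,k,s)$.

Three losses are our main subject. With $\lambda=\beta^{-2}$, $\beta\in(0,\infty)$ and $0/0=0$, their expected scores $U_k=1-L_k$ are
$$
F_\beta:\ \mathbf E\frac{(1+\lambda)S_{1:k}}{\lambda k+S},\qquad
\text{Jaccard}:\ \mathbf E\frac{S_{1:k}}{k+S_{k+1:n}},\qquad
\text{G-TP/PR}:\ \mathbf E\frac{S_{1:k}}{\sqrt{kS}}. \tag{1}
$$
For all three, it is immediate that
$$
\eta_{k+1}=1\ \Rightarrow\ U_{k+1}>U_k,\qquad \eta_{k+1}=0\ \Rightarrow\ U_{k+1}<U_k. \tag{2}
$$

### 2.2. Early stopping

**Definition 1.** *Early stopping returns the least $\hat k\ge1$ with $L_{\hat k}\le L_{\hat k+1}$, or $\hat k=n$ if there is none. Its worst-case regret with at least $m$ expected positives is*
$$
\mathcal R(m)=\sup\Big\{L_{\hat k}-\min_{1\le k\le n}L_k\ :\ n\ge1,\ \sum_{i=1}^n\eta_i\ge m\Big\}.
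$$

## 3. Main Results

We begin with a local property of the losses in (1). Proofs not given here are in the appendices.

**Lemma 1 (Ties are never split).** *Consider a loss in (1), and suppose $\eta_k=\eta_{k+1}$. If $k=1$ or $L_k\le L_{k-1}$, then $L_{k+1}<L_k$.*

The sorted probability vectors form a simplex with one facet for each cut. Lemma 1 and (2) imply that no cut is optimal on its own facet. This is the boundary condition of the KKM lemma, which yields our first main result.

**Theorem 1 (Arbitrary risk curves).** *Fix a loss in (1), integers $1\le k_0<n$, and $\theta\in(0,1]$. There is $\varepsilon>0$ with the following property. For all $t_{k_0},\dots,t_n\in[-\varepsilon,\varepsilon]$, there are probabilities*
$$\theta=\eta_1=\dots=\eta_{k_0}>\eta_{k_0+1}>\dots>\eta_n>0$$
*and a constant $c$ such that $L_k=c+t_k$ for all $k_0\le k\le n$.*

**Corollary 1.** *For each loss in (1) and each $n\ge2$, every ordering of $L_1,\dots,L_n$, with any pattern of ties, occurs for some $1=\eta_1>\dots>\eta_n>0$. In particular, every nonempty subset of $[n]$ can be the set of optimal cuts, and the curve can have $\lceil n/2\rceil$ strict local minima.*

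The phenomenon does not require small scores. Taking $\theta=1$ and $k_0=\lceil n/2\rceil$ gives curves with at least $n/4$ strict local minima and optimal score at least $1/2$.

Theorem 1 gives no estimate of $\varepsilon$. The next two theorems measure how costly a local minimum can be.

**Theorem 2 ($F_\beta$ and Jaccard).** *As $m\to\infty$,*
$$
\mathcal R(m)=\frac1{4m}+O(m^{-2})\qquad\text{for $F_\beta$ with fixed }\beta\ge\tfrac12,
$$
$$
\mathcal R(m)=\frac{71-17\sqrt{17}}{8m}+O(m^{-2})\qquad\text{for Jaccard.}
$$
*For fixed $\beta<1/2$, we have $\frac1{4m}-O(m^{-2})\le\mathcal R(m)\le\frac2m+O(m^{-2})$. The implied constants depend at most on $\beta$.*

Thus $F_{1/2}$, $F_1$ and $F_2$ share one leading constant. The Jaccard constant is about $0.1134$. The bounds hold uniformly in $n$, and hence under arbitrary class imbalance. G-TP/PR has no such guarantee.

**Theorem 3 (G-TP/PR).** *For G-TP/PR, $\mathcal R(m)=1/\sqrt2$ for every $m>0$.*

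### 3.1. The remaining losses

Call a loss *supermodular* if, for each label vector, the change in loss from adding an item to $A$ is nondecreasing as $A$ grows.

**Proposition 1.** *If $\Phi$ is nonincreasing in $u$ and the loss is supermodular, then $k\mapsto L_k$ is convex, and early stopping is optimal.*

*Proof.* Supermodularity, followed by the exchange inequality, gives
$$L_{k+1}-L_k\ \ge\ \bar L([k-1]\cup\{k+1\})-L_{k-1}\ \ge\ L_k-L_{k-1}.\qquad\square$$

The AM, G-Mean and H-Mean losses have the form $1-f(\mathrm{TPR},\mathrm{TNR})$, where $f$ is the arithmetic, geometric or harmonic mean of the true positive and true negative rates. We set an undefined rate to any fixed constant in $[0,1]$. Each such $f$ is nondecreasing and concave in each argument, and has nondecreasing differences. Enlarging $A$ raises TPR and lowers TNR, and both changes weakly reduce the gain from adding a further item. So Proposition 1 applies to these three losses.

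The seventh loss of Natarajan et al., listed as AUC, is $(k-u)(s-u)/(s(n-s))$. With $0/0=0$ and $\eta=(\frac12,\frac12,\frac12)$, symmetry gives $L_1=L_2>0=L_3$. Early stopping fails for it.

## 4. Algorithms

Algorithm 1 of Natarajan et al. treats $\Phi$ as a black box and reads each entry with $k\ge1$ once. The number of these entries is
$$N=\sum_{k=1}^n(k+1)(n-k+1)=\binom{n+3}{3}-n-1.$$
Early stopping reads only $O(n)$ entries when $\hat k=1$. A correct algorithm cannot obtain this saving.

**Theorem 4 (Query optimality).** *Fix $n\ge2$, $\delta>0$ and a loss $\Phi$ in (1). Let $\mathcal L$ be the class of TP monotonic losses within $\delta$ of $\Phi$ in every entry. There exist $\eta$ and $\Phi^0\in\mathcal L$, with risk curve $L_1<L_2<\dots<L_n$, for which the following holds.*

*Suppose a randomized algorithm receives $\eta$, queries entries of the loss, and returns an optimal nonempty prediction with probability at least $1-\zeta$ for every loss in $\mathcal L$. Then it makes at least $(1-2\zeta)N$ queries in expectation on $\Phi^0$. In particular, an algorithm that never errs reads all $N$ entries.*

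The theorem concerns exact optimization with black-box access. It does not restrict approximate methods, or methods such as that of Ye et al. (2012) that exploit a formula for the loss.

## 5. Examples

Two examples can be checked by hand.

For $F_1$, take $\eta=(1,\frac49,\frac49)$. The scores of the three cuts are as follows.

| $(Y_2,Y_3)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $U_k$ |
|---|---|---|---|---|---|
| Probability | 25/81 | 20/81 | 20/81 | 16/81 | |
| $k=1$ | 1 | 2/3 | 2/3 | 1/2 | 1790/2430 |
| $k=2$ | 2/3 | 1 | 1/2 | 4/5 | 1784/2430 |
| $k=3$ | 1/2 | 4/5 | 4/5 | 1 | 1815/2430 |

Early stopping returns $k=1$, while $k=3$ is optimal.

For G-TP/PR, take $\eta=(1,0.4,\dots,0.4)$. Early stopping returns $k=1$ for every $n$ (Appendix B.4). As $n$ grows, its score tends to zero, while the score of selecting every item tends to $\sqrt{0.4}\approx0.63$.

## 6. Conclusions

For $F_\beta$, Jaccard and G-TP/PR, independence identifies $n$ candidate predictions but places no constraint on their order. Early stopping nevertheless has regret $O(1/M)$ for the first two losses. It is exact for AM, G-Mean and H-Mean, and can lose a large constant for G-TP/PR. We have not determined the leading constant for $\beta<1/2$, or the largest admissible $\varepsilon$ in Theorem 1.

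## A. Appendix A

### A.1. Proof of Lemma 1

Let $q=\eta_k=\eta_{k+1}$. By (2), the conclusion holds if $q=1$, and the hypothesis fails if $q=0$. So assume $0<q<1$.

If $k=1$, use the symmetry of $Y_1$ and $Y_2$:

- For $F_\beta$, $\ \mathbf E[2Y_1/(2\lambda+S)]>\mathbf E[Y_1/(\lambda+S)]$.
- For Jaccard, $\ U_2=\mathbf E[2q/(2+S_{3:n})]\ge \mathbf E[q/(1+S_{3:n})]>U_1$.
- For G-TP/PR, $\ U_2=\sqrt2\,U_1>U_1$.

Now let $k\ge2$ and $U_k\ge U_{k-1}$.

**G-TP/PR.** The symmetry of $Y_k$ and $Y_{k+1}$ gives
$$\sqrt{k-1}\,U_{k-1}+\sqrt{k+1}\,U_{k+1}=2\sqrt k\,U_k.$$
Since $U_k>0$ and $\sqrt{k-1}+\sqrt{k+1}<2\sqrt k$, it follows that $U_{k+1}>U_k$.

**Jaccard.** Put $r=1-q$ and $P=\sum_{i<k}\eta_i$, and let $w=k+S_{k+2:n}\ge2$. Averaging over $Y_k$ and $Y_{k+1}$ gives
$$U_{k-1}=P\,\mathbf E\alpha_-,\qquad U_k=(P+q)\,\mathbf E\alpha_0,\qquad U_{k+1}=(P+2q)\,\mathbf E\alpha_+,$$
where
$$
\alpha_-=\frac{w^2+(r-q)w-2qr}{(w-1)w(w+1)},\qquad \alpha_0=\frac{w+r}{w(w+1)},\qquad \alpha_+=\frac1{w+1}.
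$$
The identity
$$(w-r)\big(w^2+(r-q)w-2qr\big)-w(w-1)(w+r)=2qr^2>0$$
shows that $1/\alpha_-+1/\alpha_+<2/\alpha_0$. By Cauchy–Schwarz,
$$
P^2\alpha_-+(P+2q)^2\alpha_+\ge\frac{(2P+2q)^2}{1/\alpha_-+1/\alpha_+}>2(P+q)^2\alpha_0.
$$
Taking expectations yields $PU_{k-1}+(P+2q)U_{k+1}>2(P+q)U_k$. Hence $U_{k+1}>U_k$.

**$F_\beta$.** Put $D_s=\lambda(k-1)+s$ and
$$\varphi(s)=\mathbf E\big[(D_sY_k-\lambda S_{1:k-1})\mathbf 1\{S=s\}\big].$$
Subtracting consecutive scores, and replacing $Y_{k+1}$ by $Y_k$ in the numerators by symmetry, gives
$$
\frac{U_k-U_{k-1}}{1+\lambda}=\sum_s\frac{\varphi(s)}{D_s(D_s+\lambda)},\qquad
\frac{U_{k+1}-U_k}{1+\lambda}=\sum_s\frac{\varphi(s)h(s)}{D_s(D_s+\lambda)}. \tag{3}
$$
Here $h(s)=D_s/(D_s+2\lambda)$ is positive and strictly increasing for $s\ge0$.

We show that $\varphi$ can change sign only from negative to positive. Call $s$ *active* if $\mathbb P(Y_k=1,S=s)>0$. Every value in the support of $S$ is active except the smallest, where $\varphi\le0$. There are at least two active values, because $0<q<1$.

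For $i<k$, let $f$ be the mass function of $S-Y_i-Y_k$. At an active $s$,
$$
r_i(s):=\frac{\mathbb P(Y_i=1,S=s)}{\mathbb P(Y_k=1,S=s)}
=1+\frac{(\eta_i-q)f(s-1)}{q(1-\eta_i)f(s-1)+q\eta_if(s-2)}.
$$
A sum of independent Bernoulli variables has a log-concave mass function with interval support, by Newton's inequalities. So $f(s-2)/f(s-1)\in[0,\infty]$ is nondecreasing over active $s$. Since $\eta_i\ge q$, each $r_i$ is nonincreasing. Therefore
$$\frac{\varphi(s)}{\mathbb P(Y_k=1,S=s)}=D_s-\lambda\sum_{i<k}r_i(s)$$
is strictly increasing over active $s$.

In particular, $\varphi$ is not identically zero. The first sum in (3) is nonnegative, so $\varphi$ has a positive value. Let $s_1\ge1$ be the first point where it is positive, and put $h_0=h(s_1-\frac12)$. Then $\varphi(s)(h(s)-h_0)\ge0$ for all $s$, strictly at $s_1$. By (3),
$$U_{k+1}-U_k>h_0(U_k-U_{k-1})\ge0.\qquad\square$$

### A.2. Proof of Theorem 1

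We use the lemma of Knaster et al. (1929) in the following form. *Let a simplex have barycentric coordinates $g_k$, and let $C_k$ be closed subsets of it, one for each coordinate. If every point $x$ belongs to some $C_k$ with $g_k(x)>0$, then the sets $C_k$ have a common point.*

Below, $k$ and $l$ range over $\{k_0,\dots,n\}$. The set
$$\Sigma=\{\eta:\ \theta=\eta_1=\dots=\eta_{k_0}\ge\eta_{k_0+1}\ge\dots\ge\eta_n\ge0\}$$
is a simplex with coordinates $g_k=(\eta_k-\eta_{k+1})/\theta$, where $\eta_{n+1}=0$. On the facet $g_k=0$ we have $L_k>\min_lL_l$, for the following reasons.

- If $k=k_0$, the first $k_0+1$ probabilities are equal. Repeated use of Lemma 1 gives $L_1>\dots>L_{k_0+1}$.
- If $k_0<k<n$, Lemma 1 shows that $L_{k-1}<L_k$ or $L_{k+1}<L_k$.
- If $k=n$, then $\eta_n=0$, and (2) gives $L_{n-1}<L_n$.

Each $L_k$ is a polynomial in $\eta$. By compactness, there is $\varepsilon>0$ such that, for every $k$,
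$$L_k-\min_lL_l\ge3\varepsilon\quad\text{on the facet }g_k=0. \tag{4}$$

Given $t$, let $C_k$ be the set of $\eta\in\Sigma$ at which $k$ minimizes $L_l-t_l$. These sets are closed and cover $\Sigma$. By (4), $C_k$ misses the facet $g_k=0$. The KKM lemma therefore gives a point that lies in every $C_k$. At that point $L_k-t_k$ does not depend on $k$, and every $g_k$ is positive. $\square$

All points obtained in this way lie in
$$K=\{\eta\in\Sigma:\ \max_kL_k-\min_kL_k\le2\varepsilon\}.$$
By (4), $K$ is a compact subset of the relative interior of $\Sigma$.

### A.3. Proof of Theorem 4

The proof is a standard sensitivity argument, applied to the instances of Theorem 1.

Let $\Phi^0=\Phi+\delta/2$. The table is finite and strictly decreasing in $u$. So there is $\sigma\in(0,\delta/2)$ such that changing any one entry of $\Phi^0$ by $\pm\sigma$ gives a member of $\mathcal L$.

Apply Theorem 1 with $k_0=1$ and any $\theta<1$. Every $\eta\in K$ has all its coordinates in $(0,1)$. By compactness, there is $\omega>0$ such that every feasible entry $(u,k,s)$ satisfies
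$$\mathbb P(S_{1:k}=u,\ S=s)\ge\omega\qquad\text{for all }\eta\in K.$$
Choose $\eta\in K$ with $L_1<\dots<L_n<L_1+\sigma\omega$. By the strict exchange inequality, $\{1\}$ is the unique optimal nonempty prediction for $\Phi^0$.

Fix an entry $(u,k,s)$. Raise it by $\sigma$ if $k=1$, and lower it by $\sigma$ if $k>1$. This moves $L_k$ by at least $\sigma\omega$ and leaves the other cuts unchanged. In both cases $\{1\}$ ceases to be optimal.

The algorithm thus outputs $\{1\}$ with probability at least $1-\zeta$ on $\Phi^0$, and at most $\zeta$ on the modified loss. With the same random bits, the two runs agree unless the entry is queried. So it is queried on $\Phi^0$ with probability at least $1-2\zeta$. Summing over the $N$ entries proves the theorem. $\square$

## B. Appendix B

In Sections B.1–B.3, $M$ is sufficiently large. Implied constants depend at most on $\lambda$, and never on $n$, $\eta$ or the cuts.

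### B.1. Reciprocal moments

We need a uniform version of the usual second-order expansion.

**Lemma 2.** *Let each of $Z_1,Z_2$ be a constant, at least $1$, plus the sum of a subset of the labels. Suppose their means satisfy $\nu_1,\nu_2\ge M/2$. Then*
$$
\mathbf E\frac{\nu_1}{Z_1}=1+\frac{\operatorname{Var}Z_1}{\nu_1^2}+O(M^{-2}),
$$
$$
\mathbf E\frac{\nu_1\nu_2}{Z_1Z_2}=1+\frac{\operatorname{Var}Z_1}{\nu_1^2}+\frac{\operatorname{Cov}(Z_1,Z_2)}{\nu_1\nu_2}+\frac{\operatorname{Var}Z_2}{\nu_2^2}+O(M^{-2}).
$$

*Proof.* We prove the second formula. The same argument with one variable proves the first.

Let $\xi_t=Z_t/\nu_t-1$. By independence, the joint third central moments of the $Z_t$ have absolute value at most $M$, and their fourth central moments are at most $3M^2+M$. Hence each cubic monomial in $\xi_1,\xi_2$, and each $\xi_t^4$, has expectation $O(M^{-2})$.

Let $T$ be the cubic Taylor polynomial of $f=1/((1+\xi_1)(1+\xi_2))$. Then $\mathbf ET$ has the claimed expansion, and it remains to bound $\mathbf E|f-T|$.

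Where $\xi_1,\xi_2\ge-\frac12$, Taylor's theorem gives $|f-T|=O(\xi_1^4+\xi_2^4)$. The complementary event has probability at most $2e^{-M/32}$ by the Chernoff bound. On that event, $f\le(1+M)^2$ and $|T|=O(1+\xi_1^4+\xi_2^4)$. Therefore $\mathbf E|f-T|=O(M^{-2})$. $\square$

### B.2. The gain beyond a stopping point

Fix $k<l\le n$ with $U_{k+1}\le U_k$. Split the items into
$$A=[k],\qquad B=\{k+1,\dots,l\},\qquad C=\{l+1,\dots,n\}.$$
Let $S_A,S_B,S_C$ be the label sums of these sets, and $V_A,V_B,V_C$ their variances. Put
$$V=V_A+V_B+V_C,\qquad P=\mathbf ES_A,\qquad\mu=\mathbf ES_B,\qquad j=l-k,\qquad q=\mu/j.$$
If $\mu=0$, then $U_l<U_k$, so we assume $\mu>0$. By (2), $q<1$. Define $c,d,z,\gamma$ as follows.

| Loss | $c$ | $d$ | $z$ | $\gamma$ |
|---|---|---|---|---|
| $F_\beta$ | $1+\lambda$ | $\lambda k+M$ | $\lambda j$ | $V_B/\mu-V_A/P+V/d$ |
| Jaccard | $1$ | $k+M-P$ | $j-\mu$ | $V_B/z+(V_B+V_C)/d$ |

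In both cases $d\ge M$, $z>0$ and $|\gamma|\le2$.

**Lemma 3.** *For $F_\beta$ and Jaccard,*
$$\frac\mu z\le\frac Pd\big(1+O(M^{-1})\big), \tag{5}$$
$$U_l-U_k\le\frac{c\,\mu z\gamma}{d(d+z)^2}+O(M^{-2}). \tag{6}$$
*Both hold with equality, up to the stated errors, if $U_{k+1}=U_k$ and $\eta$ is constant on $B$.*

*Proof.* By the exchange inequality, adding any single $i\in B$ to $A$ does not increase the expected score. Apart from error terms, this is the only inequality used below. It is an equality under the conditions in the last sentence of the lemma.

**$F_\beta$.** Let $D=\lambda k+S$. For $x\ge0$, set
$$a(x)=\mathbf E\frac{S_B}{D+x},\qquad b(x)=\mathbf E\frac{S_A}{D(D+x)},\qquad\rho(x)=\frac{a(x)}{b(x)}.$$
The single-item inequality reads $\mathbf E[Y_i/(D+\lambda)]\le\lambda b(\lambda)$. Summing over $B$ gives $\rho(\lambda)\le z$. Thus
$$
\frac{U_l-U_k}{c}=a(z)-zb(z)\le a(z)\Big(1-\frac{\rho(\lambda)}{\rho(z)}\Big). \tag{7}
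$$

Given $Y_i=1$, the variable $D$ has mean $d+1-\eta_i$ and variance $V+O(1)$. Apply Lemma 2 to each summand of $S_B$ and $S_A$. Uniformly in $x\ge0$,
$$
a(x)=\frac{\mu}{d+x}\Big[1-\frac{V_B/\mu}{d+x}+\frac V{(d+x)^2}+O(M^{-2})\Big],
$$
$$
b(x)=\frac P{d(d+x)}\Big[1-\frac{V_A}P\Big(\frac1d+\frac1{d+x}\Big)+\frac V{d^2}+\frac V{d(d+x)}+\frac V{(d+x)^2}+O(M^{-2})\Big].
$$
Each correction term is $O(1/M)$, so
$$
\rho(x)=\frac{\mu d}P\Big[1+\frac{V_A}{Pd}-\frac V{d^2}-\frac\gamma{d+x}+O(M^{-2})\Big].
$$
Now $\rho(\lambda)\le z$ gives (5). Moreover,
$$
1-\frac{\rho(\lambda)}{\rho(z)}=\frac\gamma{d+\lambda}-\frac\gamma{d+z}+O(M^{-2})=\frac{\gamma z}{d(d+z)}+O(M^{-2}).
$$
Substituting this into (7), and using $\mu\le d$, gives (6).

**Jaccard.** For $i\in B$, let $X_i=k+S_B+S_C-Y_i$, which has mean $d-\eta_i$. The single-item inequality reads
$$\eta_i\,\mathbf E\frac1{X_i+1}\le P(1-\eta_i)\,\mathbf E\frac1{X_i(X_i+1)}.$$
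By Lemma 2,
$$
\eta_i\le\frac{P(1-\eta_i)}{d-\eta_i}\Big[1+\frac{2(V_B+V_C)}{d^2}+O(M^{-2})\Big]. \tag{8}
$$
Summing over $B$ gives (5).

Let $W=l+S_C$, which has mean $d+z$. Since $W-(k+S_B+S_C)=\sum_{i\in B}(1-Y_i)$,
$$
U_l-U_k=\sum_{i\in B}\Big(\eta_i\,\mathbf E\frac1W-P(1-\eta_i)\,\mathbf E\frac1{X_iW}\Big).
$$
We have $\operatorname{Cov}(X_i,W)=V_C$, so Lemma 2 gives
$$
\mathbf E\frac1{X_iW}=\frac{\mathbf E[1/W]}{d-\eta_i}\Big[1+\frac{V_B+V_C}{d^2}+\frac{V_C}{d(d+z)}+O(M^{-2})\Big].
$$
Combining these two formulas with (8),
$$
U_l-U_k\le\mu\,\mathbf E\Big[\frac1W\Big]\Big(\frac{V_B+V_C}{d^2}-\frac{V_C}{d(d+z)}+O(M^{-2})\Big).
$$
The two main terms in the parentheses sum to $\gamma z/(d(d+z))$. Also $\mathbf E[1/W]=(1+O(1/M))/(d+z)$. This gives (6). $\square$

### B.3. Proof of Theorem 2

**Upper bounds.** Every cut before $\hat k$ is worse than $\hat k$. It therefore suffices to bound (6) with $k=\hat k$.

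Put $y=\mu/d$ and $\pi=\min\{\mu/z,\ P/d\}$. By (5), $\pi\le\mu/z\le\pi+O(1/M)$. Hence
$$
\frac{\mu z}{(d+z)^2}=\frac\mu z\Big(\frac y{y+\mu/z}\Big)^2\le\pi\Big(\frac y{y+\pi}\Big)^2+O(M^{-1}). \tag{9}
$$
By Cauchy–Schwarz, $\sum_{i\in B}\eta_i^2\ge q\mu$. So
$$V_B\le(1-q)\mu,\qquad V_B+V_C\le M-P-q\mu. \tag{10}$$

*The case of $F_\beta$.* Set $q_0=\lambda\pi\le q$ and $v=(1+\lambda)\pi$. Since $d\ge\lambda P+M$ and $P/d\ge\pi$,
$$\frac Md\le1-q_0,\qquad 0<y\le\frac{M-P}d\le1-v.$$
By (10) and $V_A/d\le V_A/P$, we get $\gamma\le2-q_0-v-q_0y$. This bound lies between $(1-q_0)(2-v)$ and $2$. Then (6) and (9) give
$$
M(U_l-U_k)\le G(y)+O(M^{-1}),\qquad G(y)=v(1-q_0)\Big(\frac y{y+\pi}\Big)^2(2-q_0-v-q_0y).
$$
We have $G\le2$ for every $\beta$.

Now hold $v$ fixed. Using $y+\pi\le1-q_0$ and $q_0=\lambda\pi$, for $0<y\le1-v$ we have
$$
\frac{G'(y)}{G(y)}=\frac{2\pi}{y(y+\pi)}-\frac{q_0}{2-q_0-v-q_0y}\ge\frac\pi{1-q_0}\Big(\frac2{1-v}-\frac\lambda{2-v}\Big).
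$$
This is nonnegative when $\lambda\le4$, that is, when $\beta\ge\frac12$. In that case
$$
G(y)\le G(1-v)=(1-v)^2\big(1-(1-v)^2\big)\le\tfrac14,
$$
with equality in the last step at $v=1-1/\sqrt2$.

*The case of Jaccard.* Set $v=\pi$ and $q_0=v/(1+v)$. Since $\mu/z=q/(1-q)$, we have $q=q_0+O(1/M)$. Also $M\le d$ and $0<y\le(M-P)/d\le1-v$. By (10),
$$\gamma\le1-v+q_0-q_0y+O(M^{-1}).$$
Thus
$$
M(U_l-U_k)\le H(y)+O(M^{-1}),\qquad H(y)=v\Big(\frac y{y+v}\Big)^2(1-v+q_0-q_0y).
$$
For $0<y\le1-v$, we have $H'(y)/H(y)\ge(2v-q_0)/(1-v)>0$. Therefore
$$H(y)\le H(1-v)=\frac{v(1-v)^2}{1+v}.$$
The last expression is maximized on $(0,1)$ where $2v^2+3v-1=0$, that is, at $v=(\sqrt{17}-3)/4$. Its maximum is $(71-17\sqrt{17})/8$.

**Lower bounds.** Fix the following constants.

- For $F_\beta$, with any $\beta>0$: $\ v=1-1/\sqrt2$, $\ \pi=v/(1+\lambda)$, $\ q_0=\lambda\pi$.
- For Jaccard: $\ v=\pi=(\sqrt{17}-3)/4$, $\ q_0=v/(1+v)$.

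Let $h=(1-v)/(\pi q_0)$. Take $k$ labels of probability $1$, followed by $j=\lceil hk\rceil$ labels of probability $q$. Let $l=n=k+j$.

By (2) and continuity, some $q\in(0,1)$ satisfies $U_{k+1}=U_k$. Choose the least such $q$. By (2) again, $\hat k=k$. Since $M\ge k$, the equality case of Lemma 3 applies for large $k$. Equation (5) becomes
$$
q(1+\lambda+hq)=\lambda+O(1/k)\quad(F_\beta),\qquad \frac{q(1+hq)}{1-q}=1+O(1/k)\quad(\text{Jaccard}).
$$
In each case $q_0$ solves the equation without its error term, and the left side has derivative at least $1$ in $q$. So $q=q_0+O(1/k)$.

Here $V_A=V_C=0$ and $V_B=(1-q)\mu$. Up to errors $O(1/k)$, we therefore have $\mu/z=\pi$, $y=1-v$, and
$$
\Big(\frac Md,\ \gamma\Big)=\big(1-q_0,\ (1-q_0)(2-v)\big)\quad(F_\beta),\qquad
\Big(\frac Md,\ \gamma\Big)=\Big(1,\ \frac1{1+v}\Big)\quad(\text{Jaccard}).
$$
Equality in (6) now gives $U_n-U_k=\kappa/M+O(M^{-2})$, where $\kappa=\frac14$ for $F_\beta$ and $\kappa=(71-17\sqrt{17})/8$ for Jaccard.

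Finally, $M=k(1+hq_0)+O(1)$. For every large $m$, we can thus choose $k$ with $m\le M\le m+O(1)$. This proves the lower bounds. $\square$

These bounds do not depend on how early stopping breaks ties. Decreasing $q$ slightly makes the local minimum strict, and changes the regret by an arbitrarily small amount.

### B.4. Proof of Theorem 3

Put $w_i=\mathbf E[Y_i/\sqrt S]$ and
$$c_k=\sqrt{1+1/k}-1=\frac1{k+\sqrt{k^2+k}}.$$
Since $U_k=k^{-1/2}\sum_{i\le k}w_i$, the difference $U_{k+1}-U_k$ has the sign of
$$w_{k+1}-c_k\sum_{i\le k}w_i=\mathbf E\frac{Y_{k+1}-c_kS_{1:k}}{\sqrt S}. \tag{11}$$

**Upper bound.** We first show that (11) is positive whenever $q=\eta_{k+1}>\frac12$. Condition on all labels except $Y_{k+1}$, and put $t=S_{1:k}\le k$ and $T=S-Y_{k+1}\ge t$.

If $t=0$, the conditional expectation is $q/\sqrt{T+1}>0$. If $t\ge1$, it equals
$$
\frac{q-c_kt\big(q+(1-q)\sqrt{1+1/T}\big)}{\sqrt{T+1}}
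>\frac{q\big(1-c_k(t+\sqrt{t^2+t})\big)}{\sqrt{T+1}}\ge0.
$$

It follows that every label after $k=\hat k$ has probability at most $\frac12$. For $l>k$, Jensen's inequality then gives
$$
U_l-U_k\le\frac1{\sqrt l}\,\mathbf E\frac{S_{k+1:l}}{\sqrt S}\le\frac{\mathbf E\sqrt{S_{k+1:l}}}{\sqrt l}\le\sqrt{\frac{l-k}{2l}}<\frac1{\sqrt2}.
$$

**Lower bound.** Fix $k$ and $0<q<kc_k$. Take $k$ labels of probability $1$ and $n-k$ labels of probability $q$. Then
$$w_{k+1}=q\,\mathbf E(1+S-Y_{k+1})^{-1/2}\le q\,\mathbf ES^{-1/2}=qw_1<c_kkw_1.$$
So (11) is negative, and by (2), $\hat k=k$.

As $n\to\infty$, we have $M\to\infty$. The law of large numbers and bounded convergence give
$$U_k=\mathbf E\sqrt{k/S}\to0,\qquad U_n=\mathbf E\sqrt{S/n}\to\sqrt q.$$
Hence $\mathcal R(m)\ge\sqrt q$ for every $m$. Let $q\uparrow kc_k$ and then $k\to\infty$. Since $kc_k\to\frac12$, we obtain $\mathcal R(m)\ge1/\sqrt2$. $\square$
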